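\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}

\title{Time-Varying Tails at the Minimax Rate:\\ Learning the Index from the Threshold Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local estimators of a time-varying extreme value index use the excesses over a high threshold and treat the threshold as a nuisance. With $m$ exceedances among $n$ observations, however, a change in the index moves the log-threshold by $L=\log(n/m)$ times as much. We use this to construct an estimator for locally stationary series that has the asymptotic variance of the kernel Hill estimator of Li and Peng (2026), but smoothing bias of order $h^2/L$ instead of $h^2L$. When the index and the scale are twice differentiable, the rate improves from $m^{-2/5}L^{1/5}$ to $m^{-2/5}L^{-1/5}$, which is faster than the usual nonparametric rate $m^{-2/5}$. We determine the pointwise and uniform minimax rates, logarithms included, for all H\"older smoothness levels of the index and the scale, and the estimator attains them. We also construct a bootstrap confidence band for the whole path, endpoints included.
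\end{abstract}

\section{Introduction}

The extreme value index $\gamma$ measures how quickly the probability of a large loss decays, and extrapolated risk measures depend on it exponentially. When the index drifts, it must be estimated from a short stretch of data containing few extremes. It then matters whether an estimator uses all the information in those extremes.

\citet{LP} study this problem for locally stationary series. Let $m$ be the intermediate order, $h$ the bandwidth, and $L=\log(n/m)$. Their Theorem 4.1 states that a kernel Hill estimator is asymptotically normal with variance $\gamma^2(u)S(u)\nu_2(K)/(mh)$, where $S(u)$ accounts for extremal clustering. Its smoothing bias is
\begin{equation}\label{oldbias}
h^2\mu_2(K)\left\{\frac{\gamma''(u)}2+\frac{\gamma'(u)^2L}{\gamma(u)}\right\}.
\end{equation}
Here $\nu_2(K)=\int K^2$ and $\mu_2(K)=\int v^2K(v)\,dv$. The resulting rate is $m^{-2/5}L^{1/5}$, and the same bias limits the bandwidth of their uniform band. A local linear fit removes the factor $L$ and gives $m^{-2/5}$, the familiar rate for a twice differentiable curve observed at $m$ points. We show that this rate is not optimal either.

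We make three contributions. First, we correct the local Hill estimator by the difference between two estimates of the log-threshold. For a twice differentiable index and log-scale $a(u)$, the limit variance is unchanged and (\ref{oldbias}) is replaced by
\begin{equation}\label{newbias}
-\frac{h^2\mu_2(K)\,a''(u)}{2L}.
\end{equation}
The derivatives of $\gamma$ have disappeared from the leading term, and its order has fallen by the factor $L^2$. The rate becomes $m^{-2/5}L^{-1/5}$.

Second, we find the minimax rate. Suppose that $\gamma$ and $a$ have H\"older smoothness $\beta$ and $\beta'$, and that the tail approaches a Pareto tail with second-order exponent $\rho>0$. The minimax rate at a point is $(n\log^dn)^{-\kappa}$, where
\begin{equation}\label{exponents}
\kappa=\frac1{2+1/\rho+1/\beta},\qquad
d=\begin{cases}0,&\beta'<\beta,\\ \min\{1/\beta,\;2+1/\rho\},&\beta'=\beta,\\ 2+1/\rho,&\beta'>\beta.\end{cases}
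\end{equation}
In the uniform norm, $d$ is replaced by $d-1$. For $\beta=\beta'=2$ the optimal exponent is $d=1/2$, whereas the rate of \citet{LP} corresponds to $d=-1/2$. The improvement is thus worth a factor $\log n$ in the sample size, and no further improvement in rate is possible. One estimator attains the uniform rate for every $\beta'$ without knowing it.

Third, we give a simultaneous band with asymptotically exact coverage on all of $[0,1]$. In the twice differentiable case, the admissible bandwidths allow it to be narrower than the band of \citet{LP} by the factor $L^{2/5}$.

The paper connects with three lines of work. The first is local estimation of a tail index. Besides \citet{LP}, it includes \citet{dHZ} for trends under independence, \citet{GS} for covariates, and the local polynomial methods of \citet{DR} and \citet{BG}. To our knowledge, this literature contains no rate faster than the usual nonparametric one, which corresponds to $d=0$. The second is minimax theory for a constant index, developed by \citet{HW}, \citet{Drees} and \citet{CK}. We use the tail class of \citet{HW}, and our lower bounds localize their device of altering a distribution only beyond a high level. The third is estimation from logarithmic growth rates, which goes back at least to \citet{dHR}. The closest idea we know of arose in another model: \citet{SH} obtain an effective sample size of order $n\log^2n$ for the Hurst function of multifractional Brownian motion with a constant scale. In our problem the scale is an unknown function, and its smoothness determines the size of the gain.

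On the technical side, the threshold is fitted by local polynomial quantile regression at an intermediate level; compare \citet{ZW} and \citet{Ch}. Dependence is measured as in \citet{Wu}. The band rests on the Gaussian approximation results of \citet{CCK15,CCK17}, and the adaptive estimator uses the comparison principle of \citet{Lepski}.

Section \ref{sec:example} explains the idea, and Section \ref{sec:frame} states the assumptions. Sections \ref{sec:est}, \ref{sec:band} and \ref{sec:minimax} treat estimation, uniform inference and optimality. Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{A motivating example}\label{sec:example}

This section is informal. Let $\log X_t=a(t/n)+\gamma(t/n)Y_t$ with independent standard exponential $Y_t$. The logarithm of the $(1-m/n)$-quantile at time $u$ is $Q(u)=a(u)+\gamma(u)L$. A window of radius $h$ holds about $mh$ exceedances and supplies two measurements.

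\emph{(i) The mean log-excess.} This is the Hill estimator. It measures a local average of $\gamma$ with standard error of order $(mh)^{-1/2}$.

\emph{(ii) The log-threshold.} This measures a local average of $Q$ with a standard error of the same order. After division by $L$, it measures $\gamma+a/L$ with standard error of order $(mh)^{-1/2}/L$.

The second measurement is far more precise, but it is contaminated by $a/L$. The contamination is a very flat function, with curvature $a''/L$, so it can be estimated on a wide window as the difference between the two measurements. We subtract this estimate from the second measurement taken on a narrow window. The fine detail of $\gamma$ is then read from the threshold path, and the Hill estimator supplies only the slowly moving level. The same tilt that produces the factor $L$ in (\ref{oldbias}) now works in our favor.

\section{A framework with a moving index and a moving scale}\label{sec:frame}

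\subsection{Serial dependence}

We observe $X_t=H(t/n,\mathcal F_t)$ for $t=1,\dots,n$, where $\mathcal F_t=(\dots,e_{t-1},e_t)$ and the $e_t$ are i.i.d. The map $H$ may depend on $n$. Let $\bar F(\cdot,u)$ be the survival function of $H(u,\mathcal F_0)$, let $b(\tau,u)$ be its $(1-1/\tau)$-quantile, and put $W_t=\log\max(X_t,1)$. The estimator uses two intermediate orders $m$ and $m'$, which may coincide. The constants $M,D,\rho>0$, $\varrho\in(0,1)$ and $0<\underline\gamma<\bar\gamma<\infty$ are fixed.

\begin{assumption}[Short memory]\label{as:gmc}
For all $t$ and $j\ge1$, replacing $e_{t-j}$ by an independent copy changes $W_t$ by at most $M\varrho^j$ in $L^2$.
\end{assumption}

\begin{assumption}[Extremal dependence]\label{as:ext}
(i) For $q\in\{m/n,m'/n\}$, $j\ge1$, $x\ge b(1/q,t/n)$ and $x'\ge b(1/q,(t+j)/n)$,
\[
|\Cov(\one\{X_t>x\},\one\{X_{t+j}>x'\})|\le Mq\varrho^j .
\]
(ii) Let $Z_t(u)=\{W_t-\log b(n/m,u)-\gamma(u)\}\one\{X_t>b(n/m,u)\}$. For each $j\ge1$ there is a continuous function $s_j\ge0$ such that
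\[
\max_t\Big|\frac nm\Cov\big(Z_t(t/n),Z_{t+j}(t/n)\big)-\gamma^2(t/n)s_j(t/n)\Big|\to0 .
\]
\end{assumption}

We write $S(u)=1+2\sum_{j\ge1}s_j(u)$. For $m'=m$, these two assumptions follow from Assumptions 3.1 and 4.3 of \citet{LP}. Part (ii) is needed for limit distributions but not for rates.

\subsection{The index and the scale}

\begin{assumption}[Pareto approximation]\label{as:tail}
There are functions $\gamma:[0,1]\to[\underline\gamma,\bar\gamma]$ and $a:[0,1]\to[-M,M]$, and a nonincreasing function $A$, such that
\[
\big|\log\bar F\big(e^{a(u)+\gamma(u)y},u\big)+y\big|\le A(y)\le De^{-\rho y}\qquad\text{for all }y\ge0,\ u\in[0,1].
\]
\end{assumption}

Thus $\bar F(x,u)$ is close to $(x/e^{a(u)})^{-1/\gamma(u)}$, and $a$ is the log-scale. For $\beta>0$ and $j=\lceil\beta\rceil-1$, let $\cH(\beta)$ consist of the functions $f$ on $[0,1]$ whose derivatives of orders $1,\dots,j$ are bounded by $M$ and which satisfy $|f^{(j)}(u)-f^{(j)}(v)|\le M|u-v|^{\beta-j}$. These classes shrink as $\beta$ increases.

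\begin{assumption}[Smoothness]\label{as:smooth}
$\gamma\in\cH(\beta)$ and $a\in\cH(\beta')$ for some $\beta,\beta'>0$.
\end{assumption}

\begin{remark}\label{rm:compare}
Assumption \ref{as:tail} is the second-order condition in the form of \citet{HW}. At each fixed $u$ it follows from the second-order condition of \citet{LP}, with any $\rho$ below the modulus of their second-order parameter. We require the constants to be uniform in $u$. We do not need their density conditions, their stochastic Lipschitz condition, or their restriction $\bar\gamma<1$.

The case closest to theirs is $\beta=\beta'=2$. It covers, for example, Student-$t$ margins whose scale and degrees of freedom are twice continuously differentiable. Their assumptions do not list two bounded derivatives for the scale, although the proof of their Lemma A.2 uses them. What they list is $\partial_u^2\log b(\tau,u)=O(\log\tau)$. By interpolation, this bound and Assumption \ref{as:tail} give $|a(u)-a(v)|\le C|u-v|\log\tau+C\tau^{-\rho}$ for all large $\tau$. Taking $\tau\asymp|u-v|^{-1/\rho}$ shows that $a$ is H\"older of order $1/2$. This already suffices for the rate $m^{-2/5}$, by the case $g=h$ of Theorem \ref{tm:main}.
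\end{remark}

\section{Estimation of the index}\label{sec:est}

\subsection{A threshold-corrected Hill estimator}

Fix a polynomial degree $J$ and a kernel $K$. For $u\in[0,1]$ let $u_n=\max(1,\lceil nu\rceil)/n$, so that every estimator below is a step function with one value per date. For a bandwidth $h$, put $v_t=(t/n-u_n)/h$, $K_t=K(v_t)$ and $x_t=(1,v_t,\dots,v_t^J)^\top$. We fit the log-threshold by
\begin{equation}\label{qr}
\hat\theta\in\arg\min_\theta\sum_{t=1}^nK_t\,\varphi(W_t-x_t^\top\theta),\qquad \varphi(w)=w\big(\one\{w>0\}-m/n\big).
\end{equation}
Let $\hat Q_{m,h}(u)$ be the first coordinate of $\hat\theta$, and let $R_t=W_t-x_t^\top\hat\theta$ be the residuals. Let $\hat\gamma_{m,h}(u)$ be the first coordinate of the minimizer over $\eta$ of
\[
\sum_{t=1}^nK_t\one\{R_t>0\}(R_t-x_t^\top\eta)^2 .
\]
For $J=0$ this is the estimator of \citet{LP}. With a second bandwidth $g\le h$, our estimator is
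\begin{equation}\label{estimator}
\check\gamma(u)=\hat\gamma_{m,h}(u)+\frac{\hat Q_{m',g}(u)-\hat Q_{m',h}(u)}{L},\qquad L=\log(n/m').
\end{equation}

\begin{assumption}[Kernel and tuning]\label{as:tune}
$K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$, and $\max(\beta,\beta')\le J+1$. For some $c,C>0$,
\[
\max(m,m')\le n^{1-c},\qquad \min(mh,m'g)\ge n^c,\qquad h(\log n)^{-C}\le g\le h\le n^{-c}.
\]
\end{assumption}

\subsection{Limit theory}

Let $\Gamma=(nh)^{-1}\sum_tK_tx_tx_t^\top$. The local polynomial weight $\omega_{t,h}(u)$ is the first coordinate of $(nh)^{-1}K_t\Gamma^{-1}x_t$, and the associated smoother is $\cS_hf(u)=\sum_t\omega_{t,h}(u)f(t/n)$. The smoothing bias of $\check\gamma$ will be
\begin{equation}\label{bias}
B_n(u)=\cS_g\gamma(u)-\gamma(u_n)+\frac{\cS_ga(u)-\cS_ha(u)}{L}.
\end{equation}
The index is smoothed only at the narrow bandwidth, and the wide bandwidth acts only on $a/L$. The orders of the noise, the smoothing bias and the second-order bias are given by
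\begin{equation}\label{orders}
\sigma_n^2=\frac1{mh}+\frac1{m'gL^2},\qquad
\bar B_n=g^\beta+\frac{h^{\beta'}}L,\qquad
A_n=A\Big(\log\frac nm-1\Big)+\frac{A(L-1)}L .
\end{equation}
If $g=h$, the correction in (\ref{estimator}) vanishes. In that case we set $m'=m$ and delete the second term of each expression in (\ref{orders}), and likewise in (\ref{variance}) below.

\begin{theorem}[Expansion and asymptotic normality]\label{tm:main}
Let Assumptions \ref{as:gmc}, \ref{as:ext}(i), \ref{as:tail}, \ref{as:smooth} and \ref{as:tune} hold.

(i) There are constants $C,c'>0$ and centered random variables $G_n(u)$, with variances $v_n^2(u)\le C\sigma_n^2$, such that with probability tending to one, for all $u\in[0,1]$,
\begin{equation}\label{expansion}
|\check\gamma(u)-\gamma(u)-B_n(u)-G_n(u)|\le CA_n+n^{-c'}(\sigma_n+\bar B_n),
\end{equation}
$|B_n(u)|\le C\bar B_n$ and $|G_n(u)|\le C\sigma_n\sqrt{\log n}$. This holds uniformly over all processes that satisfy the assumptions with the same constants.

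(ii) Suppose also that Assumption \ref{as:ext}(ii) holds, and that $g=h$ or $g/h\to0$. Then, uniformly in $u$, $v_n(u)\asymp\sigma_n$ and
\begin{equation}\label{variance}
v_n^2(u)\sim\gamma^2(u)\Big\{\frac{nS(u)}m\sum_t\omega_{t,h}^2(u)+\frac{nS_n'(u)}{m'L^2}\sum_t\omega_{t,g}^2(u)\Big\}.
\end{equation}
Here $S_n'(u)\in[1-o(1),C]$ is the clustering factor of the exceedance counts, defined in Lemma \ref{lm:cov}. If moreover $A_n=o(\sigma_n)$ and $\bar B_n/\sigma_n$ is bounded by a power of $\log n$, then for every $u\in[0,1]$,
\[
\frac{\check\gamma(u)-\gamma(u)-B_n(u)}{v_n(u)}\to_dN(0,1).
\]
\end{theorem}

In the twice differentiable case the correction needs no new tuning parameter.

\begin{corollary}\label{cy:main}
Let Assumptions \ref{as:gmc}--\ref{as:tail} hold with fixed, twice continuously differentiable $\gamma$ and $a$, and let $K$ be as in Assumption \ref{as:tune}. Take $J=1$, $m'=m$ and $g=h/L$. Suppose that $m\le n^{1-c}$, $mh\ge n^c$, $mh^5=O(L^2)$ and $\sqrt{mh}\,A(L-1)\to0$. Then for $u\in(0,1)$,
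\[
\sqrt{mh}\left(\check\gamma(u)-\gamma(u)+\frac{h^2\mu_2(K)a''(u)}{2L}\right)\to_dN\big(0,\gamma^2(u)S(u)\nu_2(K)\big).
\]
In particular, $h\asymp(L^2/m)^{1/5}$ gives $\check\gamma(u)-\gamma(u)=O_p(m^{-2/5}L^{-1/5})$.
\end{corollary}

\begin{remark}
The limit law is that of \citet[Theorem 4.1]{LP}. Their undersmoothing condition $\sqrt{mh}\,h^2L\to0$ is weakened to $\sqrt{mh}\,h^2/L\to0$. They also give the leading constant of the second-order bias, whereas we only bound that term, by $CA_n$.
\end{remark}

\section{Uniform inference}\label{sec:band}

Let $R_t$ and $R_t'$ be the residuals of the fit (\ref{qr}) at $u$ with tuning $(m,h)$ and $(m',h)$, respectively, and write $\hat\gamma=\hat\gamma_{m,h}(u)$. The estimated contribution of date $t$ to $G_n(u)$ is
\[
\hat\zeta_t(u)=\frac nm\,\omega_{t,h}(u)(R_t-\hat\gamma)\one\{R_t>0\}
+\frac{n\hat\gamma}{m'L}\{\omega_{t,g}(u)-\omega_{t,h}(u)\}\Big(\one\{R_t'>0\}-\frac{m'}n\Big).
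\]
The band is computed in three steps.
\begin{enumerate}
\item Cut the dates into consecutive blocks of length $r=\lceil\exp\sqrt{\log n}\,\rceil$. Let $\hat\xi_i(u)$ be the sum of $\hat\zeta_t(u)$ over block $i$, and put $\hat v^2(u)=\sum_i\hat\xi_i^2(u)$.
\item With independent standard normal multipliers $N_i$, let $\hat q_{1-\alpha}$ be the $(1-\alpha)$-quantile, given the data, of $\max_u|\sum_iN_i\hat\xi_i(u)|/\hat v(u)$.
\item Report $\check\gamma(u)\pm\hat q_{1-\alpha}\hat v(u)$ for $u\in[0,1]$.
\end{enumerate}

\begin{theorem}[Simultaneous band]\label{tm:band}
Let Assumptions \ref{as:gmc}--\ref{as:smooth} and \ref{as:tune} hold, with $g=h$ or $g/h\to0$. Then $\sup_u|\hat v(u)/v_n(u)-1|\to_p0$, and the band has width $O_p(\sigma_n\sqrt{\log n})$ uniformly in $u$.

(i) If $A_n+\bar B_n=o(\sigma_n/\sqrt{\log n})$, then
\[
P\big(|\check\gamma(u)-\gamma(u)|\le\hat q_{1-\alpha}\hat v(u)\text{ for all }u\in[0,1]\big)\to1-\alpha .
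\]

(ii) If only $A_n+\bar B_n=o(\sigma_n\sqrt{\log n})$, then the band with $2\sqrt{\log n}$ in place of $\hat q_{1-\alpha}$ has simultaneous coverage tending to one.
\end{theorem}

\begin{remark}
With the tuning of Corollary \ref{cy:main}, the smoothing condition in (i) reads $\sqrt{mh\log n}\,h^2/L\to0$. The corresponding condition of \citet[Theorem 5.2]{LP} has $h^2L$ in place of $h^2/L$. The bandwidth may therefore be larger by the factor $L^{4/5}$, which narrows the band by the factor $L^{2/5}$.
\end{remark}

\section{Minimax rates}\label{sec:minimax}

Fix $q_0\in(0,1)$. Let $\mathcal P(\beta,\beta')$ be the set of laws of $(X_1,\dots,X_n)$ that satisfy Assumption \ref{as:gmc}, Assumption \ref{as:ext}(i) for all $q\le q_0$, Assumption \ref{as:tail} with $A(y)=De^{-\rho y}$, and Assumption \ref{as:smooth}. With $\kappa$ and $d$ from (\ref{exponents}), put
\[
\epsilon_n=(n\log^dn)^{-\kappa},\qquad\bar\epsilon_n=(n\log^{d-1}n)^{-\kappa}.
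\]
For a target accuracy $\epsilon$ we use the tuning
\begin{equation}\label{tuning}
J=\lfloor\beta\rfloor,\quad g=\epsilon^{1/\beta},\quad h=g\log^dn,\quad m=n\epsilon^{1/\rho},\quad m'=n(\epsilon\log n)^{1/\rho}.
\end{equation}

\begin{theorem}[Minimax rates]\label{tm:minimax}
Let $\beta,\beta'>0$ and $u\in[0,1]$. All suprema below are over $P\in\mathcal P(\beta,\beta')$.

(i) With the tuning (\ref{tuning}) for $\epsilon=\epsilon_n$,
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_PP\big(|\check\gamma(u)-\gamma(u)|>C\epsilon_n\big)=0 .
\]
With the tuning for $\epsilon=\bar\epsilon_n$, there is a constant $C$ with $\sup_PP(\|\check\gamma-\gamma\|_\infty>C\bar\epsilon_n)\to0$.

(ii) There is $c>0$ such that, for all large $n$ and every estimator $T$,
\[
\sup_PP\big(|T(u)-\gamma(u)|\ge c\epsilon_n\big)\ge\tfrac14,\qquad
\sup_PP\big(\|T-\gamma\|_\infty\ge c\bar\epsilon_n\big)\ge\tfrac14 .
\]
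This remains true if the observations are required to be independent.

(iii) There is one estimator, depending on $\beta$, $\rho$ and the constants of the class but not on $\beta'$, that satisfies the uniform bound in (i) for every $\beta'>0$.
\end{theorem}

The threshold path therefore improves the rate exactly when the scale is at least as smooth as the index. For $\beta=\beta'=2$, the simple tuning of Corollary \ref{cy:main} also attains $\epsilon_n$, by Theorem \ref{tm:main}(i) with $m=n\epsilon_n^{1/\rho}$ and $h=(L^2/m)^{1/5}$. If (\ref{tuning}) is used with $\epsilon=\bar\epsilon_n/\lambda_n$, where $\lambda_n\to\infty$ slowly, then Theorem \ref{tm:band}(ii) applies. Its band is wider than the minimax rate only by a power of $\lambda_n$.

The estimator $\check\gamma$ is more sensitive to a rough scale than a pure Hill estimator is. The next result shows that every estimator that achieves the gain must pay this price.

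\begin{proposition}\label{pn:price}
Let $0<\beta''<\beta$ and $u\in[0,1]$. There is $c>0$ such that, for all large $n$, there are two laws $P_0,P_1\in\mathcal P(\beta,\beta'')$ with independent observations and the following properties. Under $P_0$ the scale is constant, under $P_1$ the index is constant, and every estimator $T$ satisfies $\max_{i=0,1}P_i(|T-\gamma(u)|\ge cn^{-\kappa})\ge1/4$.
\end{proposition}

A constant index has every degree of smoothness, so $P_1$ lies in classes whose minimax rate is polynomially faster than $n^{-\kappa}$. Hence no estimator attains the pointwise minimax rate for all pairs $(\beta,\beta')$ at once.

\section{Conclusion}\label{sec:concl}

The path of the intermediate quantile carries information about a moving extreme value index that the log-excesses do not. Using it reduces the smoothing bias of the kernel Hill estimator by two powers of $\log(n/m)$ at no first-order cost in variance. The resulting rates are minimax, both at a point and uniformly.

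The gain is logarithmic, as the lower bounds show it must be. Our results are asymptotic, and we have not studied finite samples. Data-driven choice of the intermediate orders and the exact minimax constants remain open.

\appendix
\section{Appendix: proofs}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-B})$ for every $B$. For a random variable $\xi$, we write $\xi=O(\eta)$ if $|\xi|\le C\eta$ w.o.p. We write $\xi\prec\eta$, or $\xi=O_\prec(\eta)$, if $|\xi|\le\eta\log^Cn$ w.o.p.\ for some $C$. All bounds are uniform in their indices and over processes with the same constants. They therefore hold simultaneously over polynomially many indices. Unless stated otherwise, $u$ is a date, that is, $u=u_n$.

Write $\gamma_t=\gamma(t/n)$, $a_t=a(t/n)$ and $\ell=\lceil\log^3n\rceil$. For an intermediate order $m$ put
\[
L_m=\log(n/m),\qquad Q_m(u)=a(u)+\gamma(u)L_m,\qquad\bar A_m=A(L_m-1)+1/n .
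\]
By Assumptions \ref{as:tail} and \ref{as:tune}, we can fix $\delta=n^{-c_1}$ with $c_1>0$ so small that
\begin{equation}\label{delta}
(mh)^{-1/2}+(m'g)^{-1/2}+h^{\min(\beta,\beta',1)}\log n+\bar A_m+\bar A_{m'}=O(\delta^2).
\end{equation}

Every window contains a full half of the support of $K$. A Riemann sum argument then shows that the eigenvalues of $\Gamma$ are bounded away from zero and infinity. Consequently
\begin{equation}\label{weights}
|\omega_{t,h}|\le\frac C{nh},\qquad|\omega_{t+1,h}-\omega_{t,h}|\le\frac C{(nh)^2},\qquad\sum_t\omega_{t,h}=1,\qquad\sum_t\omega_{t,h}^2\asymp\frac1{nh}.
\end{equation}
The weighted least squares fit on a window reproduces polynomials of degree $J$ and is bounded in the maximum norm. For $f\in\cH(s)$ with $s\le J+1$, comparison with the Taylor polynomial shows that its residuals on the window are $O(h^s)$. In particular $\cS_hf(u)-f(u)=O(h^s)$.

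\subsection{Auxiliary lemmas}

\begin{lemma}[Coupling]\label{lm:couple}
On an enlarged probability space there is an $\ell$-dependent sequence $Y_1,\dots,Y_n$, each distributed as a standard exponential variable capped at $\log^2n$, with the following property. W.o.p., for every $t$, either
\[
|W_t-a_t-\gamma_tY_t|\le C\bar A_m,
\]
or both $(W_t-a_t)/\gamma_t$ and $Y_t$ are below $L_m-1/2$. The same holds with $m'$ in place of $m$.
\end{lemma}

\begin{proof}
Let $W_t'=E[W_t\mid e_{t-\ell},\dots,e_t]$. Write $W_t-W_t'$ as a sum of martingale differences by revealing $e_{t-j}$ for $j=\ell+1,\ell+2,\dots$. By Assumption \ref{as:gmc}, the $j$th difference has $L^2$ norm at most $M\varrho^j$. Hence $P(|W_t-W_t'|>1/n)\le Cn^2\varrho^{2\ell}$, which is $o(n^{-1}e^{-\log^2n})$. Assumption \ref{as:tail} now gives
\begin{equation}\label{tailprime}
P(W_t'>a_t+\gamma_ty)=e^{-y+O(\bar A_m)},\qquad L_m-3/4\le y\le\log^2n+2 .
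\end{equation}
Take independent uniform variables $V_t$, and let $U_t$ be $P(W_t'>w)+V_tP(W_t'=w)$ evaluated at $w=W_t'$. The $U_t$ are uniform and $\ell$-dependent. Put $Y_t=\min(-\log U_t,\log^2n)$.

W.o.p.\ no cap is active and $\max_t|W_t-W_t'|\le1/n$. Let $y_t=(W_t'-a_t)/\gamma_t$. For $y$ in the range of (\ref{tailprime}), $y_t>y$ implies $Y_t\ge y-C\bar A_m$, and $y_t\le y$ implies $Y_t\le y+C\bar A_m$. The first implication shows that $y_t\le\log^2n+1$. If $y_t>L_m-3/4$, the two implications give $|y_t-Y_t|\le C\bar A_m$. Otherwise $Y_t\le L_m-3/4+C\bar A_m$. The construction does not involve $m$.
\end{proof}

Let $\psi_t$ be the centered version of $(Y_t-L_m-1)\one\{Y_t>L_m\}$, and let $\chi_{t,m}=\one\{Y_t>L_m\}-m/n$. The cap changes means and probabilities only by $O(e^{-\log^2n})$. Such terms are smaller than every power of $n$, and we omit them below. Define the envelope
\[
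D_{t,m}=\delta\log^2n\,\one\{Y_t>L_m-1\}+\one\{|Y_t-L_m|\le C\delta\},\qquad ED_{t,m}^2\prec\delta m/n .
\]
Suppose $z=Q_m(t/n)+O(\delta)$, and suppose $\gamma^\circ$ and $\gamma^*$ both equal $\gamma_t+O(\delta)$. On the event of Lemma \ref{lm:couple},
\begin{equation}\label{envelope}
\big|\one\{W_t>z\}-\one\{Y_t>L_m\}\big|+\big|(W_t-z-\gamma^\circ)\one\{W_t>z\}-\gamma^*\psi_t\big|\le CD_{t,m}.
\end{equation}
This is a pathwise bound, so $z$ and $\gamma^\circ$ may be random.

\begin{lemma}[Concentration]\label{lm:bern}
Let $f_1,\dots,f_N$, with $N\le n$, be $\ell$-dependent random variables with $|f_i|\le B$ and $\sum_iEf_i^2\le V$. Then $\sum_i(f_i-Ef_i)\prec B+\sqrt V$.
\end{lemma}

\begin{proof}
Split the sum into $\ell+1$ sums of independent terms. By Bernstein's inequality, each exceeds $(B+\sqrt V)\log^2n$ in modulus with probability at most $2e^{-c\log^2n}$.
\end{proof}

\begin{lemma}[Variances]\label{lm:cov}
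Let $p=m/n$, $p'=m'/n$ and $\chi_t=\chi_{t,m'}$. For all deterministic $c_t$,
\begin{equation}\label{varbound}
\Var\Big(\sum_tc_t\psi_t\Big)\le Cp\sum_tc_t^2,\qquad\Var\Big(\sum_tc_t\chi_t\Big)\le Cp'\sum_tc_t^2 .
\end{equation}
The factor $S_n'(u)=\Var(\sum_t\omega_{t,g}\chi_t)/(p'\sum_t\omega_{t,g}^2)$ lies in $[1-o(1),C]$. Under Assumption \ref{as:ext}(ii), $\Var(\sum_t\omega_{t,h}\psi_t)=p\{S(u)+o(1)\}\sum_t\omega_{t,h}^2$.
\end{lemma}

\begin{proof}
For $y\ge0$, Assumption \ref{as:tail} gives $\log b(e^{L_m+y},t/n)=a_t+\gamma_t(L_m+y)+O(\bar A_m)$. By Lemma \ref{lm:couple}, the events $\{X_t>b(e^{L_m+y},t/n)\}$ and $\{Y_t>L_m+y\}$ therefore differ with probability $O(p\bar A_m)$. Assumption \ref{as:ext}(i) and the Cauchy--Schwarz inequality yield, for $y,y'\ge0$,
\begin{align*}
\big|\Cov(\one\{Y_t>L_m+y\},\one\{Y_{t+j}>L_m+y'\})\big|
&\le Cp\min\{\varrho^j+\bar A_m,\;e^{-(y+y')/2}\}\\
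&\le Cp(\varrho^j+\bar A_m)^{1/2}e^{-(y+y')/4}.
\end{align*}
Up to a constant, $\psi_t=\int_0^\infty\one\{Y_t>L_m+y\}dy-\one\{Y_t>L_m\}$. Integration gives $|\Cov(\psi_t,\psi_{t+j})|\le Cp(\varrho^{j/2}+\delta)$ for $0\le j\le\ell$, and the covariance vanishes for $j>\ell$. Since $\ell\delta\to0$, these bounds sum to $O(p)$. The same argument applies to $\chi_t$, which proves (\ref{varbound}).

By (\ref{weights}), replacing $\omega_t\omega_{t+j}$ by $\omega_t^2$ in the two weighted variances changes them by $o(p/(nh))$ and $o(p'/(ng))$, respectively. The lower bound for $S_n'$ then follows from $\Var\chi_t=p'(1-p')$, $\Cov(\chi_t,\chi_{t+j})\ge-p'^2$ and $\ell p'\to0$.

Finally, fix $j$. For $s\in\{t,t+j\}$, (\ref{envelope}) shows that $Z_s(t/n)-\gamma_t\psi_s$ has second moment $o(p)$. The exceptional event of Lemma \ref{lm:couple} contributes negligibly because $EW_s^4\le C$. Thus $\Cov(\psi_t,\psi_{t+j})=p\{s_j(t/n)+o(1)\}$, while $\Var\psi_t\sim p$. The geometric bound above and the uniform continuity of each $s_j$ give the last claim.
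\end{proof}

\begin{lemma}[The two local fits]\label{lm:fits}
Put $p=m/n$, $k=mh$ and $E_n=h^\beta\log n+h^{\beta'}$. Every minimizer in (\ref{qr}) satisfies $x_t^\top\hat\theta=Q_m(t/n)+O(\delta)$ for all $t$ in the window. Moreover,
\begin{align}
\hat Q_{m,h}(u)&=\cS_hQ_m(u)+\frac{\gamma(u)}p\sum_t\omega_{t,h}\chi_{t,m}+O(\bar A_m+\delta E_n)+O_\prec\big(\sqrt{\delta/k}\big),\label{Qexp}\\
\hat\gamma_{m,h}(u)&=\cS_h\gamma(u)+\frac{\gamma(u)}p\sum_t\omega_{t,h}\psi_t+O(\bar A_m+\delta h^\beta)+O_\prec\big(\sqrt{\delta/k}\big).\label{gexp}
\end{align}
The statements about the quantile fit also hold for the pairs $(m',h)$ and $(m',g)$.
\end{lemma}

\begin{proof}
All sums run over the window. There $\gamma_t=\gamma(u)+O(\delta^2)$. Note also that $p/k=1/(nh)$.

\textbf{Step 1 (reduction to a net).} Let $\theta^*$ be the weighted least squares coefficient of $Q_m(t/n)$ on $x_t$, with residuals $\varepsilon_t$. Its first coordinate is $\cS_hQ_m(u)$. Also $\sum K_tx_t\varepsilon_t=0$ and $\max|\varepsilon_t|=O(E_n)=O(\delta^2)$. For $|\vartheta|\le\delta$, put $z_t(\vartheta)=x_t^\top(\theta^*+\vartheta)$. Let $\vartheta^\circ$ be the nearest point of a fixed $n^{-1}$-net of this ball, chosen with polynomially many points, and put
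\[
\Delta_t=(x_t^\top\vartheta^\circ-\varepsilon_t)/\gamma_t=O(\delta).
\]
By Lemma \ref{lm:couple}, both $\one\{W_t>z_t(\vartheta)\}$ and $\one\{W_t\ge z_t(\vartheta)\}$ equal $\one\{Y_t>L_m+\Delta_t\}$ unless $|Y_t-L_m-\Delta_t|\le C\bar A_m$. By Lemma \ref{lm:bern} and (\ref{delta}), the number of such exceptional dates is
\begin{equation}\label{strip}
O(k\bar A_m)+O_\prec(\sqrt{k\delta}),
\end{equation}
simultaneously over the net. This count includes all observations that lie exactly on the curve $z_t(\vartheta)$.

\textbf{Step 2 (the quantile fit).} Divide the objective in (\ref{qr}) by $k$. Its subgradients at $\theta^*+\vartheta$ are the vectors $-\Phi(\vartheta)$ with
\[
\Phi(\vartheta)=k^{-1}\sum K_tx_t(\iota_t-p),\qquad\one\{W_t>z_t(\vartheta)\}\le\iota_t\le\one\{W_t\ge z_t(\vartheta)\}.
\]
By (\ref{strip}), we may replace $\iota_t$ by $\one\{Y_t>L_m+\Delta_t\}$ at a cost $O(\bar A_m)+O_\prec(\sqrt{\delta/k})$. The resulting vector has mean
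\[
\frac1{nh}\sum K_tx_t(e^{-\Delta_t}-1)=-\frac{\Gamma\vartheta}{\gamma(u)}+O\big(n^{-1}+\delta|\vartheta|+\delta E_n\big),
\]
because $\sum K_tx_t\varepsilon_t=0$. The variable $\one\{Y_t>L_m+\Delta_t\}-\one\{Y_t>L_m\}$ has second moment $O(p\delta)$. By Lemma \ref{lm:bern}, the centered vector therefore equals $\Phi_0+O_\prec(\sqrt{\delta/k})$, where $\Phi_0=k^{-1}\sum K_tx_t\chi_{t,m}\prec k^{-1/2}$. Uniformly over the ball and over subgradients, we obtain
\begin{equation}\label{Phi}
\Phi(\vartheta)=\Phi_0-\frac{\Gamma\vartheta}{\gamma(u)}+O(\bar A_m+\delta|\vartheta|+\delta E_n)+O_\prec\big(\sqrt{\delta/k}\big).
\end{equation}
On the sphere $|\vartheta|=\delta$, (\ref{delta}) and (\ref{Phi}) give $-\vartheta^\top\Phi(\vartheta)>0$ w.o.p. By convexity, every minimizer has $\hat\vartheta=\hat\theta-\theta^*$ inside the ball. This proves the first claim.

At $\hat\vartheta$, some subgradient vanishes. Then (\ref{Phi}) first gives $|\hat\vartheta|=O(\bar A_m+\delta E_n)+O_\prec(k^{-1/2})$. Substituting this bound back into (\ref{Phi}) gives
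\[
\hat\vartheta=\gamma(u)\Gamma^{-1}\Phi_0+O(\bar A_m+\delta E_n)+O_\prec\big(\sqrt{\delta/k}\big).
\]
The first coordinate is (\ref{Qexp}). Steps 1 and 2 use only Lemmas \ref{lm:couple} and \ref{lm:bern} and the bounds (\ref{delta}), so they also apply to $(m',h)$ and $(m',g)$.

\textbf{Step 3 (the Hill fit).} Let $\eta^*$ be the weighted least squares coefficient of $\gamma_t$ on $x_t$, with residuals $\varepsilon_t'=O(h^\beta)$. Write $\hat I_t=\one\{R_t>0\}$ and $\hat\Gamma=k^{-1}\sum K_tx_tx_t^\top\hat I_t$. The normal equations for the fitted coefficient $\hat\eta$ read
\begin{equation}\label{normal}
\hat\Gamma(\hat\eta-\eta^*)=k^{-1}\sum K_tx_t(R_t-\gamma_t)\hat I_t+k^{-1}\sum K_tx_t\varepsilon_t'\hat I_t .
\end{equation}
The indicator $\hat I_t$ differs from $\one\{Y_t>L_m\}$ only if $|Y_t-L_m|\le C\delta$. By Lemma \ref{lm:bern}, there are $O(k\delta)$ such dates. The same lemma then gives $\hat\Gamma=\Gamma+O(\delta)$. Since $\sum K_tx_t\varepsilon_t'=0$, it also shows that the last sum in (\ref{normal}) is $O(\delta h^\beta)$.

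For the first sum, take $\Delta_t$ at the net point nearest to $\hat\vartheta$. By Lemma \ref{lm:couple},
\[
(R_t)_+=\gamma_t(Y_t-L_m-\Delta_t)_++O(\bar A_m)\one\{Y_t>L_m-1\},
\]
and $O(k)$ dates have $Y_t>L_m-1$. Together with (\ref{strip}), this lets us replace $(R_t-\gamma_t)\hat I_t$ by
\[
f_t=\gamma_t(Y_t-L_m-\Delta_t-1)\one\{Y_t>L_m+\Delta_t\}
\]
at a cost $O(\bar A_m)+O_\prec(\sqrt{\delta/k})$. At each fixed net point, $f_t$ has mean zero by the memoryless property, and $|f_t-\gamma(u)\psi_t|\le CD_{t,m}$. Lemma \ref{lm:bern} and a union bound over the net show that the first sum in (\ref{normal}) equals
\[
\gamma(u)k^{-1}\sum K_tx_t\psi_t+O(\bar A_m)+O_\prec\big(\sqrt{\delta/k}\big).
\]
The leading term is $O_\prec(k^{-1/2})$, so $\hat\Gamma^{-1}$ may be replaced by $\Gamma^{-1}$. The first coordinate of $\hat\eta$ now gives (\ref{gexp}).
\end{proof}

Define
\begin{equation}\label{G}
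\zeta_t(u)=\gamma(u)\Big\{\frac{\omega_{t,h}(u)\psi_t}p+\frac{(\omega_{t,g}(u)-\omega_{t,h}(u))\chi_t}{p'L}\Big\},\qquad G_n(u)=\sum_t\zeta_t(u).
\end{equation}
Use the blocks of Section \ref{sec:band}, padding the last one with zeros. Let $\xi_i^{\rm gap}(u)$ be the sum of $\zeta_t(u)$ over the last $\ell$ dates of block $i$, and let $\xi_i(u)$ be the sum over its other dates. For large $n$, each of these two sequences is independent in $i$. Note that $r$ grows faster than every power of $\log n$ and slower than every power of $n$.

\begin{lemma}[Blocks]\label{lm:blocks}
We have $|\xi_i(u)|\le C\sigma_nr\delta^2\log^2n$ and $\sum_iE\xi_i^2(u)\le C\sigma_n^2$. The difference $G_n(u)-\sum_i\xi_i(u)$ is $O_\prec(\sigma_nr^{-1/2})$, and its $L^2$ norm satisfies the same bound. For all dates $u,u'$,
\begin{equation}\label{covest}
\sum_i\hat\xi_i(u)\hat\xi_i(u')-\sum_iE\xi_i(u)\xi_i(u')\prec\sigma_n^2r^{-1/2}.
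\end{equation}
\end{lemma}

\begin{proof}
By (\ref{delta}) and (\ref{weights}),
\[
|\zeta_t|\le C\Big(\frac{\log^2n}{mh}+\frac1{m'gL}\Big)\le C\sigma_n\delta^2\log^2n,
\]
where the second term in the parentheses is absent if $g=h$. The gaps occupy a fraction $O(\ell/r)$ of each window. Hence (\ref{varbound}) gives $\sum_iE\xi_i^2\le C\sigma_n^2$ and $\sum_iE(\xi_i^{\rm gap})^2\le C\sigma_n^2\ell/r$. Lemma \ref{lm:bern} now yields
\begin{gather*}
\sum_i\xi_i^{\rm gap}\prec\sigma_nr^{-1/2},\qquad\sum_i(\xi_i^{\rm gap})^2\prec\sigma_n^2/r,\\
\sum_i\{\xi_i(u)\xi_i(u')-E\xi_i(u)\xi_i(u')\}\prec\sigma_n^2r\delta^2 .
\end{gather*}

By Lemma \ref{lm:fits}, the fitted thresholds and $\hat\gamma_{m,h}(u)$ are within $O(\delta)$ of their targets. Thus (\ref{envelope}) gives
\[
|\hat\zeta_t-\zeta_t|\le\frac Cp|\omega_{t,h}|D_{t,m}+\frac C{p'L}|\omega_{t,g}-\omega_{t,h}|\,(D_{t,m'}+\delta|\chi_t|).
\]
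Square, sum over $t$, and apply Lemma \ref{lm:bern} to the deterministic functions of $Y_t$ on the right. This gives $\sum_t(\hat\zeta_t-\zeta_t)^2\prec\delta\sigma_n^2$. Therefore
\[
\sum_i(\hat\xi_i-\xi_i)^2\le2r\sum_t(\hat\zeta_t-\zeta_t)^2+2\sum_i(\xi_i^{\rm gap})^2\prec\sigma_n^2/r .
\]
The Cauchy--Schwarz inequality completes the proof of (\ref{covest}).
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{tm:main}]
(i) Insert (\ref{gexp}), and (\ref{Qexp}) for the pairs $(m',g)$ and $(m',h)$, into (\ref{estimator}). The random leading terms add up to $G_n(u)$ of (\ref{G}). Since $Q_{m'}/L=\gamma+a/L$, the deterministic leading terms add up to
\[
\cS_h\gamma+(\cS_g-\cS_h)(\gamma+a/L)=\cS_g\gamma+(\cS_g-\cS_h)a/L=\gamma(u)+B_n(u).
\]
The wide-window smoothing of $\gamma$ has cancelled exactly.

Because $h/g$ is at most a power of $\log n$, we have $h^\beta\prec g^\beta$. The remainders therefore total $O(A_n+1/n)+O_\prec(\delta^{1/2}(\sigma_n+\bar B_n))$. If $g=h$, only (\ref{gexp}) is used, so no term $h^{\beta'}$ arises. For a general $u\in[0,1]$ we must add $|\gamma(u)-\gamma(u_n)|\le Mn^{-\min(\beta,1)}$. This term and $1/n$ are polynomially smaller than $\sigma_n+\bar B_n$, since $ng\ge n^c$ and $\sigma_n\ge n^{-1/2}$. This proves (\ref{expansion}).

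The bound on $B_n$ follows from the remarks after (\ref{weights}), and the bound on $v_n^2$ from (\ref{varbound}). By Lemma \ref{lm:blocks}, the independent variables $\xi_i(u)$ are $o(\sigma_n/\sqrt{\log n})$ and have total variance $O(\sigma_n^2)$. Bernstein's inequality and a union bound over the $n$ dates give $\max_u|\sum_i\xi_i(u)|\le C\sigma_n\sqrt{\log n}$ with probability $1-O(1/n)$. The gaps are negligible, so the same bound holds for $G_n$.

(ii) For $g=h$, (\ref{variance}) is Lemma \ref{lm:cov}. Let $g/h\to0$, and write $G_n/\gamma(u)=P_1+P_2-P_3$ with
\[
P_1=\sum_t\frac{\omega_{t,h}\psi_t}p,\qquad P_2=\sum_t\frac{\omega_{t,g}\chi_t}{p'L},\qquad P_3=\sum_t\frac{\omega_{t,h}\chi_t}{p'L}.
\]
By (\ref{varbound}), $\Var P_3=O(\sigma_n^2g/h)$. By $\ell$-dependence, only the terms of $P_1$ with $|t/n-u|\le2g$ are correlated with $P_2$. Their sum has variance $O(\sigma_n^2g/h)$, so $\Cov(P_1,P_2)=o(\sigma_n^2)$. Lemma \ref{lm:cov} now gives (\ref{variance}). Since $S\ge1$ and $S_n'\ge1-o(1)$, (\ref{weights}) shows that $v_n(u)\asymp\sigma_n$.

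By Lemma \ref{lm:blocks}, $G_n(u)=\sum_i\xi_i(u)+o_p(\sigma_n)$, where the summands are independent, uniformly $o(\sigma_n)$, and have total variance $v_n^2(u)(1+o(1))$. Lindeberg's theorem and (\ref{expansion}) give the limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cy:main}]
We have $L\asymp\log n$. The conditions $mh\ge n^c$ and $mh^5=O(L^2)$ make $h$ polynomially small, so Assumption \ref{as:tune} holds with a smaller $c$. Also $\sigma_n^2=(mh)^{-1}(1+1/L)$ and $\bar B_n=O(h^2/L)=O(\sigma_n)$.

For $J=1$ and interior $u$, symmetry of $K$ gives $\omega_{t,h}=K_t/\sum_sK_s$. Hence $nh\sum_t\omega_{t,h}^2\to\nu_2(K)$ and $\cS_ha(u)-a(u_n)=\frac12h^2\mu_2(K)a''(u)+o(h^2)$. The terms of (\ref{bias}) that involve $\cS_g$ contribute $O(g^2)=o(h^2/L)$. Thus $B_n(u)$ equals (\ref{newbias}) up to $o(\sigma_n)$. The second term in (\ref{variance}) is smaller than the first by a factor of order $L$. Theorem \ref{tm:main}(ii) applies.
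\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:band}]
We use three published results. Let $Z$ be a centered Gaussian vector in $\mathbb R^n$ with unit variances, and let $F_Z$ be the distribution function of $\|Z\|_\infty$.
\begin{enumerate}
\item[(a)] Consider a sum of $N$ independent centered vectors, $4\le N\le n$, whose entries are bounded by $B$. If the sum has the covariance matrix of $Z$, then the law of its maximum norm is within $C(B^2\log^7n)^{1/6}$ of $F_Z$ in Kolmogorov distance. This is \citet[Proposition 2.1]{CCK17}, with their constant taken as $2B\sqrt N$.
\item[(b)] $F_Z(x+s)-F_Z(x)\le Cs\sqrt{\log n}$ for all $x$ and $s>0$. This is Nazarov's inequality; see \citet[Lemma A.1]{CCK17}.
\item[(c)] If $Z'$ is another such Gaussian vector and the covariances of $Z$ and $Z'$ differ entrywise by at most $\Delta<1$, then $\sup_x|F_Z(x)-F_{Z'}(x)|\le C\Delta^{1/3}\log^{2/3}(2n/\Delta)$. See \citet[Theorem 2]{CCK15}, applied to $(Z,-Z)$ and $(Z',-Z')$.
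\end{enumerate}
Put $w^2(u)=\sum_iE\xi_i^2(u)$. By Lemma \ref{lm:blocks} and Theorem \ref{tm:main}(ii), both $w/v_n$ and $\hat v/w$ equal $1+O_\prec(r^{-1/2})$. This proves the consistency of $\hat v$. A union bound gives $\hat q_{1-\alpha}\le\sqrt{2\log(2n/\alpha)}$, which proves the claim about the width.

Let $Z$ have the covariance matrix of $(\sum_i\xi_i(u)/w(u))_u$, indexed by the $n$ dates. By (\ref{expansion}) and Lemma \ref{lm:blocks},
\[
T_n:=\sup_{u\in[0,1]}\frac{|\check\gamma(u)-\gamma(u)|}{\hat v(u)}
=\max_u\frac{|\sum_i\xi_i(u)|}{w(u)}+O\Big(\frac{A_n+\bar B_n}{\sigma_n}\Big)+O_\prec(r^{-1/2}).
\]
By (a), with $B\prec r\delta^2$, the law of the maximum on the right is within $o(1)$ of $F_Z$.

Under the condition in (i), the two error terms are $o_p(1/\sqrt{\log n})$. By (b), the law of $T_n$ is then also within $o(1)$ of $F_Z$. Given the data, the bootstrap vector is Gaussian with unit variances. By (\ref{covest}), its covariances differ from those of $Z$ by $O_\prec(r^{-1/2})$. Hence (c) shows that the bootstrap distribution function is within $o_p(1)$ of $F_Z$. For every small $s>0$, the quantile $\hat q_{1-\alpha}$ therefore lies between the $(1-\alpha-s)$- and $(1-\alpha+s)$-quantiles of $F_Z$ with probability tending to one. As $F_Z$ is continuous, (i) follows.

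For (ii), a union bound gives $F_Z(\sqrt{3\log n})\to1$, and the error terms are $o_p(\sqrt{\log n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:minimax}]
Let $N=n$ for the pointwise statements and $N=n/\log n$ for the uniform ones. In both cases the target rate is $\epsilon=(N\log^dn)^{-\kappa}$, so that
\begin{equation}\label{balance}
n\,\epsilon^{2+1/\rho+1/\beta}\log^dn=n/N .
\end{equation}

\textbf{Part (i).} If $\beta'>J+1$, replace $\beta'$ by $J+1$. This enlarges the class and does not change $d$, because $J+1>\beta$. The tuning (\ref{tuning}) then satisfies Assumption \ref{as:tune}, and $L\asymp\log n$. It gives $A_n=O(\epsilon)$ and $g^\beta=\epsilon$.

Consider the term $h^{\beta'}/L$. It is absent if $\beta'<\beta$, since then $g=h$. It is $O(\epsilon)$ if $\beta'=\beta$, since $d\le1/\beta$. It is $o(\epsilon)$ if $\beta'>\beta$. Thus $\bar B_n=O(\epsilon)$. By (\ref{balance}),
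\[
mh\,\epsilon^2=n/N,\qquad m'gL^2\epsilon^2\asymp(n/N)(\log n)^{2+1/\rho-d}\ge n/N .
\]
Hence $\sigma_n\sqrt{n/N}=O(\epsilon)$. Theorem \ref{tm:main}(i) gives the uniform bound. Together with Chebyshev's inequality for $G_n(u)$, it also gives the pointwise bound.

\textbf{Part (ii).} Fix $\gamma_0\in(\underline\gamma,\bar\gamma)$. Let $\phi$ be a smooth function supported in $[-1,1]$ with $0\le\phi\le1=\phi(0)$. The null model has independent observations with $\bar F(x,v)=x^{-1/\gamma_0}$ for $x\ge1$. For a center $u_0$, a width $w$ and a small constant $c_0$, put
\[
\gamma(v)=\gamma_0+c_0\epsilon\,\phi\Big(\frac{v-u_0}w\Big),\qquad\eta_v=1-\frac{\gamma_0}{\gamma(v)}\in[0,c_0\epsilon/\gamma_0].
\]
The alternative has independent observations with
\[
\bar F(e^{\gamma_0s},v)=e^{-\Lambda_v(s)},\qquad\Lambda_v(s)=s-\eta_v\Psi(s),\quad s\ge0,
\]
and $\Lambda_v(s)=0$ for $s<0$. We use two choices of $\Psi$. In both, $\Lambda_v'\in[1/2,1]$ on $s>0$ for large $n$, so this defines a distribution. Write $y=\{\gamma_0s-a(v)\}/\gamma(v)$. Assumption \ref{as:tail} requires $|\Lambda_v(s)-y|\le De^{-\rho y}$ for $y\ge0$.

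\emph{Alternative I: the scale hides the change.} Take
\[
e^{-\rho y_0}=\epsilon,\qquad\Psi(s)=(s-y_0)_+,\qquad w=\max\{\epsilon^{1/\beta},(\epsilon\log n)^{1/\beta'}\},
\]
and $a(v)=-\{\gamma(v)-\gamma_0\}y_0$. Then $y_0-y=(1-\eta_v)(y_0-s)$, and $\Lambda_v(s)=y$ for $s\ge y_0$. For $s<y_0$ and $y\ge0$,
\[
|\Lambda_v(s)-y|\le\eta_v(y_0-s)\le2\eta_v(y_0-y)\le\frac{2\eta_v}\rho e^{\rho(y_0-y)}\le De^{-\rho y},
\]
provided $c_0$ is small. Since $y_0=O(\log n)$, the choice of $w$ ensures that $\gamma\in\cH(\beta)$ and $a\in\cH(\beta')$ for small $c_0$.

\emph{Alternative II: the scale is constant.} Take
\[
e^{-\rho y_0}=\epsilon\log n,\qquad a=0,\qquad w=\epsilon^{1/\beta}.
\]
Let $\Psi(s)=0$ for $s\le y_0-1$ and $\Psi(s)=s$ for $s\ge y_0$, with linear interpolation in between. Then $y=(1-\eta_v)s$, and again $\Lambda_v(s)=y$ for $s\ge y_0$. For $0\le s<y_0$ we have $y\le y_0$, and
\[
|\Lambda_v(s)-y|\le\eta_vy_0\le Cc_0\epsilon\log n\le De^{-\rho y}
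\]
for small $c_0$. Also $\gamma\in\cH(\beta)$.

Both alternatives thus belong to $\mathcal P(\beta,\beta')$, as does the null model. The Kullback--Leibler divergence of one observation from its null law is
\[
\int_0^\infty(\Lambda_v'\log\Lambda_v'-\Lambda_v'+1)e^{-\Lambda_v}\,ds\le\eta_v^2\int_0^\infty\Psi'(s)^2e^{-\Lambda_v(s)}\,ds,
\]
where we used $x\log x-x+1\le(x-1)^2$. The last integral is $O(e^{-y_0})$ for Alternative I and $O(y_0^2e^{-y_0})$ for Alternative II. At most $3nw$ observations are affected. The total divergences are therefore at most
\[
Cc_0^2\,nw\,\epsilon^{2+1/\rho}\quad\text{(I)},\qquad Cc_0^2\,nw\,(\epsilon\log n)^{2+1/\rho}\quad\text{(II)}.
\]
Use Alternative I if $\beta'<\beta$, or if $\beta'=\beta$ and $d=1/\beta$. In these cases $w=\epsilon^{1/\beta}\log^dn$ for large $n$. In all other cases $d=2+1/\rho$, and we use Alternative II. By (\ref{balance}), the divergence is always at most $Cc_0^2n/N$.

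For the pointwise bound take $u_0=u$. For small $c_0$, Pinsker's inequality bounds the total variation distance between the two models by $1/2$. Their values of $\gamma(u)$ differ by $c_0\epsilon$. Under one of them, any estimator thus errs by at least $c_0\epsilon/2$ with probability at least $1/4$.

For the uniform bound take $N_0=\lfloor1/(2w)\rfloor$ centers whose bumps do not overlap. Then $\log N_0\asymp\log n$, and the paths, together with the null path, are $c_0\epsilon$ apart in the uniform norm. For small $c_0$, each divergence from the null model is at most $\frac1{16}\log N_0$. Under these conditions, \citet[Theorem 2.5]{Tsy} bounds the maximal probability of an error of at least $c_0\epsilon/2$ from below by
\[
\frac{\sqrt{N_0}}{1+\sqrt{N_0}}\Big(\frac78-\frac1{\sqrt{8\log N_0}}\Big),
\]
which exceeds $1/4$ for large $n$.

\textbf{Part (iii).} Let $\check\gamma_0,\check\gamma_1,\check\gamma_2$ be the estimators of part (i) for the uniform norm, tuned for the three values of $d$ in (\ref{exponents}). Let $\bar\epsilon^{(0)}\ge\bar\epsilon^{(1)}\ge\bar\epsilon^{(2)}$ be their rates. When $g=h$, the value of $\beta'$ enters the proof of Theorem \ref{tm:main}(i) only through $\delta$. It therefore affects $c'$ and how large $n$ must be, but not $C$. Moreover, $\cH(\beta')\subset\cH(\beta)$ for $\beta'\ge\beta$. Hence there is a constant $C_0$, free of $\beta'$, such that with probability tending to one uniformly over the class,
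\[
\|\check\gamma_0-\gamma\|_\infty\le C_0\bar\epsilon^{(0)}\ \text{ for every }\beta',\qquad
\|\check\gamma_1-\gamma\|_\infty\le C_0\bar\epsilon^{(1)}\ \text{ for }\beta'\ge\beta .
\]
At each $u$, project $\check\gamma_2(u)$ onto the interval $\check\gamma_1(u)\pm C_0\bar\epsilon^{(1)}$. Then project the result onto $\check\gamma_0(u)\pm C_0\bar\epsilon^{(0)}$. Projection onto an interval that contains $\gamma(u)$ does not increase the error, and it leaves an error no larger than the length of the interval. The final error is therefore at most $2C_0\bar\epsilon^{(0)}$ if $\beta'<\beta$, at most $2C_0\bar\epsilon^{(1)}$ if $\beta'=\beta$, and at most $\|\check\gamma_2-\gamma\|_\infty$ if $\beta'>\beta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pn:price}]
Put $\epsilon=n^{-\kappa}$, $w=\epsilon^{1/\beta}$ and $\tilde\gamma(v)=\gamma_0-c_0\epsilon\,\phi((v-u)/w)$. Under $P_0$ let $\bar F(x,v)=x^{-1/\tilde\gamma(v)}$ for $x\ge1$, so that $a=0$. To obtain $P_1$, apply the construction of Alternative I at each $v$, starting from the index $\tilde\gamma(v)$ and ending at the index $\gamma_0$. The index of $P_1$ is constant, and its log-scale is $-\{\gamma_0-\tilde\gamma(v)\}y_0$. This function lies in $\cH(\beta'')$ for large $n$, because $\epsilon\log n=o(w^{\beta''})$.

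The estimates for Alternative I show that Assumption \ref{as:tail} holds and that the divergence is at most $Cc_0^2nw\epsilon^{2+1/\rho}=Cc_0^2$. The two values of $\gamma(u)$ differ by $c_0n^{-\kappa}$. Pinsker's inequality concludes the proof as before.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Beirlant and Goegebeur(2004)]{BG} Beirlant, J. and Y. Goegebeur (2004). Local polynomial maximum likelihood estimation for Pareto-type distributions. \emph{Journal of Multivariate Analysis} 89, 97--118.
\bibitem[Carpentier and Kim(2015)]{CK} Carpentier, A. and A. K. H. Kim (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statistica Sinica} 25, 1133--1144.
\bibitem[Chernozhukov(2005)]{Ch} Chernozhukov, V. (2005). Extremal quantile regression. \emph{Annals of Statistics} 33, 806--839.
\bibitem[Chernozhukov et~al.(2015)]{CCK15} Chernozhukov, V., D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields} 162, 47--70.
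\bibitem[Chernozhukov et~al.(2017)]{CCK17} Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability} 45, 2309--2352.
\bibitem[Davison and Ramesh(2000)]{DR} Davison, A. C. and N. I. Ramesh (2000). Local likelihood smoothing of sample extremes. \emph{Journal of the Royal Statistical Society B} 62, 191--208.
\bibitem[de~Haan and Resnick(1980)]{dHR} de Haan, L. and S. I. Resnick (1980). A simple asymptotic estimate for the index of a stable distribution. \emph{Journal of the Royal Statistical Society B} 42, 83--87.
\bibitem[de~Haan and Zhou(2021)]{dHZ} de Haan, L. and C. Zhou (2021). Trends in extreme value indices. \emph{Journal of the American Statistical Association} 116, 1265--1279.
\bibitem[Drees(2001)]{Drees} Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Annals of Statistics} 29, 266--294.
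\bibitem[Gardes and Stupfler(2014)]{GS} Gardes, L. and G. Stupfler (2014). Estimation of the conditional tail index using a smoothed local Hill estimator. \emph{Extremes} 17, 45--75.
\bibitem[Hall and Welsh(1984)]{HW} Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics} 12, 1079--1084.
\bibitem[Lepski(1991)]{Lepski} Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.
\bibitem[Li and Peng(2026)]{LP} Li, S. and L. Peng (2026). Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005.
\bibitem[Shen and Hsing(2020)]{SH} Shen, J. and T. Hsing (2020). Hurst function estimation. \emph{Annals of Statistics} 48, 838--862.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
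\bibitem[Wu(2005)]{Wu} Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.
\bibitem[Zhou and Wu(2009)]{ZW} Zhou, Z. and W. B. Wu (2009). Local linear quantile estimation for nonstationary time series. \emph{Annals of Statistics} 37, 2696--2729.
\end{thebibliography}

\end{document}
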